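# Planar Distance Orders Are Hard to Embed in Nearly Full Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal embedding places objects in a Euclidean space so that their distances fall in a prescribed order. Any order on the distances among $n$ objects can be realized in $n-1$ dimensions by perturbing a regular simplex. One hopes to do far better when the data are complete, noise-free and truly low-dimensional.

We show that no efficient algorithm can, unless P = NP. Given the complete order of all pairwise distances, ties included, it is NP-hard to tell whether the order comes from points in the plane or cannot be realized even in $n^{1-\gamma}$ dimensions, for any fixed $\gamma>0$. We also treat data without ties, where the embedding need only satisfy the triples ("$a$ is closer to $b$ than to $c$"). There we prove hardness for $n^{\gamma_0}$ dimensions, for an absolute constant $\gamma_0>0$. Both reductions are deterministic, and neither uses the PCP theorem.

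## 1 Introduction

When all pairwise distances are known exactly, linear algebra finds both the smallest dimension that holds them and an embedding in that dimension. Anderton [2017, Sections 3.2 and 3.3.1] proposed to seek an ordinal counterpart of this fact. Suppose that every comparison is available and every answer is correct. His proposal raises two questions.

1. (Dimensionality Estimation) Can the smallest possible dimension be computed from the comparisons, at least roughly?
2. (Embedding) If that dimension is small, can we efficiently find an embedding much better than the trivial one of nearly full rank?

We answer both negatively. For complete distance orders, the trivial embedding has the best exponent attainable in polynomial time, even on planar data.

**Theorem 1.** *Fix $\gamma>0$. Given a distance order on $n$ objects, it is NP-hard to distinguish the case that it embeds in $\mathbb R^2$ from the case that it embeds in no $\mathbb R^D$ with $D\le\max(2,n^{1-\gamma})$.*

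Here an embedding preserves ties, as in the usual definition of ordinal dimension [Alon et al., 2008; Chatziafratis and Indyk, 2024]. Anderton's comparison oracle reports no ties and compares only distances with a common endpoint. A polynomial gap survives both restrictions.

**Theorem 2.** *There is a constant $\gamma_0>0$ such that, given a distance order without ties on $n$ objects, it is NP-hard to distinguish the case that the whole order embeds in $\mathbb R^2$ from the case that its triples alone have $d^*>\max(2,n^{\gamma_0})$.*

Unless P = NP, the theorems also rule out efficient algorithms that embed planar data in these dimensions and return a checkable answer, such as a rational Gram matrix. The plane is the first hard case. On a line, the ranking from an extreme object gives the left-to-right order, and what remains is a linear program.

### 1.1 Mathematical Preliminaries and Notation

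A *distance order* is a total preorder $\preceq$ on the pairs of distinct objects. A map $\phi$ into $\mathbb R^D$ *embeds* it if
$$\|\phi a-\phi b\|\le\|\phi c-\phi d\|\iff\{a,b\}\preceq\{c,d\}.$$
Its *triples* are its comparisons of the form $\{a,b\}\prec\{a,c\}$. Symbols not in Table 1 are local to the section that defines them.

Table 1: Notation Reference

| Symbol | Meaning |
|---|---|
| $n$ | Number of objects. |
| $d^*$ | Least dimension in which all the triples can be satisfied. |
| $D$ | Dimension that a reduction is built to exclude. |
| $\mathrm i$ | Imaginary unit; we identify $\mathbb R^2$ with $\mathbb C$. |

We use four elementary facts.

- A distance-preserving map between subsets of $\mathbb R^D$ extends to an isometry of $\mathbb R^D$.
- A strictly diagonally dominant matrix is nonsingular. Hence any $D+1$ nonzero vectors in $\mathbb R^D$ include two whose cosine has absolute value at least $1/D$.
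- If $\sum c_i=\sum c'_j=0$, then
$$\Big\langle\sum c_ip_i,\sum c'_jq_j\Big\rangle=-\tfrac12\sum c_ic'_j\|p_i-q_j\|^2.\tag{1}$$
- (Stewart's identity) If $M=(1-\lambda)A+\lambda B$ with $0<\lambda<1$, then every point $P$ satisfies
$$|PM|^2=(1-\lambda)|PA|^2+\lambda|PB|^2-\lambda(1-\lambda)|AB|^2.\tag{2}$$

When all distances are $O(1)$, displacing $M$ by $e$ causes an error $O(e)$ in Eq. 2. By Eq. 1, the displacement is $O(e)$ whenever the three squared distances among $A,M,B$ are correct to within $e^2$.

### 1.2 Related Work

**Ordinal Embedding.** The problem goes back to Shepard [1962] and Kruskal [1964]. Counting shows that some distance orders, and some sets of triples, need linear dimension [Bilu and Linial, 2005; Chatziafratis and Indyk, 2024]. Those bounds do not concern data that have a low-dimensional embedding. Kleindessner and von Luxburg [2014] and Arias-Castro [2015] prove that dense samples become rigid in their own dimension. We need rigidity in a dimension almost as large as the number of points.

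**Computational Hardness.** Peters [2017] shows that recognizing Euclidean preferences is complete for the existential theory of the reals in each fixed dimension $d\ge2$. Arvanitakis et al. [2026] show, under the Unique Games Conjecture, that nearly consistent triples are hard to satisfy better than at random. In both settings many comparisons are unspecified, and neither result gives a gap in dimension for consistent data. We know of no published result that gives such a gap for complete data.

For numerical data, Chawin and Haviv [2025] prove hardness of positive semidefinite completion for rank $d$ versus $2^{(1-o(1))d/2}$, with $d$ constant. Guruswami et al. [2026] use moment matrices to obtain large rank gaps over finite fields.

**Techniques.** Lemma 1 is a flat extension statement in the style of Curto and Fialkow [1996], on the hyperbolic cross used for Prony's method by Sauer [2018]. Eq. 4 is a finite-dimensional form of the screw functions of von Neumann and Schoenberg [1941]. Encoding number partitioning in distances goes back to Saxe [1979], and Shor [1991] reduces satisfiability to complete combinatorial data about a planar figure. The masking in Section 3.5 adapts the private circuits of Ishai et al. [2003]. We reduce from Exact Cover and Subset Sum, which are NP-complete [Karp, 1972].

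## 2 Complete Distance Orders

**General Approach.** Equal distances force parts of an embedding to be orbits of isometries. In $\mathbb R^D$, about $D$ points determine such an orbit forever. We use this twice. For translations, it forces a ruler to be almost straight. For rotations, it gives each hidden angle a probability distribution, and forces these distributions to add correctly. We then encode an exact cover in digits of the angles that are too small to affect the order.

### 2.1 Extending an Orbit from a Subset

An *orbit* is a map $X:\mathbb Z^2\to\mathbb R^D$ for which there are isometries $U,W$ with
$$X(k+1,l)=UX(k,l),\qquad X(k,l+1)=WX(k,l).\tag{3}$$
Its *profile* is $F(p)=\|X(p)-X(0)\|^2$. Let
$$\mathcal H=\{(k,l):0\le k,l\le D+1,\ kl\le D+1\},$$
a set of $O(D\log D)$ points.

**Lemma 1.** *Let $S\subset\mathbb Z^2$ contain $\mathcal H$ and be connected by unit steps. Suppose $X:S\to\mathbb R^D$ and isometries $U,W$ satisfy Eq. 3 whenever both arguments lie in $S$. Then $X$ extends to an orbit of $U$ and $W$, and this orbit depends only on $X|_{\mathcal H}$.*

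*Proof.* Append a coordinate equal to 1, so that $U,W$ become invertible linear maps of $\mathbb R^{D+1}$. Put $E_{-1}=0$. Let $r_l$ be the least $k\ge0$ with
$$X(k,l)\in E_{l-1}+\operatorname{span}\{X(k',l):0\le k'<k\},$$
and let $E_l$ be that space for $k=r_l$. It is $U$-invariant, and $r_0\le D+1$.

Suppose $r_0\ge\dots\ge r_l\ge1$. The vectors $X(k,l')$ with $l'\le l$ and $k<r_{l'}$ form a basis of $E_l$. So $(l'+1)r_{l'}\le D+1$, and the points $(k,l'+1)$ with $k\le r_{l'}$ lie in $\mathcal H$. For these points $WX(k,l')=U^kX(0,l'+1)$, which gives $WE_{l-1}\subset E_l$. Applying $W$ to the relation that defines $r_l$ now shows that $r_{l+1}\le r_l$.

Eventually $r_{l+1}=0$, and then $WE_l\subset E_{l+1}=E_l$. Both $UW$ and $WU$ send each basis vector $X(k,l')$ to $X(k+1,l'+1)$, so they commute on $E_l$. Thus $U^kW^{l'}X(0)$ is an orbit. It agrees with $X$ because $S$ is connected. The basis and its images under $U,W$ were all read from $\mathcal H$. □

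If $\|X(p)-X(q)\|$ depends only on $p-q$, then suitable $U,W$ exist, so the lemma applies. It also follows that two orbits with the same pairwise distances on $\mathcal H$ have the same profile. Taking $W$ to be the identity, the profile of a one-parameter orbit is determined by its first $D+2$ points.

To describe profiles, let $\pi(p)$ be the commuting linear parts of the isometries on the orbit's affine hull, and let $b(p)=X(p)-X(0)$. Then $b(p+q)=b(p)+\pi(p)b(q)$, so $(\pi(p)-1)b(q)=(\pi(q)-1)b(p)$. On the fixed space of $\pi$, the map $b$ is additive. On the complex eigenspace of a frequency $\vartheta\ne0$, it is $e^{\mathrm i\langle\vartheta,p\rangle}-1$ times a fixed vector. Hence
$$F(p)=Q(p)+\sum_{\vartheta\ne0}\mu(\vartheta)\big(1-\cos\langle\vartheta,p\rangle\big).\tag{4}$$
Here $Q\ge0$ is a quadratic form, and $\mu\ge0$ is symmetric and supported on at most $D$ points of the torus $\mathbb R^2/2\pi\mathbb Z^2$. By linear independence of characters, $F$ determines $Q$ and $\mu$.

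### 2.2 Building a Ruler

A line can bend into a helix without changing its distance order. A small piece of the square lattice prevents this.

**Lemma 2.** *Let $m=2^\ell\ge7D$, $0<\epsilon<1$, and $J=\ell(\lceil\log_2(1/\epsilon)\rceil+2\ell)$. There is an explicit set $\Gamma\subset\mathbb Z^2$ of $O(mJ)$ points, containing $(k2^J,0)$ for $0\le k\le m$, with the following property. Every embedding of its distance order in $\mathbb R^D$, suitably scaled, reproduces the squared lengths $(k2^J)^2$ to within a factor $1\pm\epsilon$.*

*Proof.* Let $S$ consist of the lattice points within $\ell_\infty$-distance 2 of $\mathcal H\cup(2+\mathrm i)\mathcal H\cup(2-\mathrm i)\mathcal H$. It is connected. Let $\Gamma$ be the union of $S$ and the lines $\{(k2^j,0):0\le k\le m\}$ for $0\le j\le J$. By Lemma 1, the embedding of $S$ extends to an orbit $X$ with profile $F$. Write $f(t)=F(t,0)$.

*The oscillating part is small.* The orbits $p\mapsto X((2\pm\mathrm i)p)$ have the same distances on $\mathcal H$, and so have the same profile. Therefore the images of $\mu$ under multiplication by $2-\mathrm i$ and by $2+\mathrm i$ agree away from 0.

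Call a frequency *low* if $|\vartheta|<1$, and let $h$ be the mass of the other frequencies. The nonzero points in the kernels of the two multiplications have norm at least $2\pi/\sqrt5>2$. So for low $\vartheta\ne0$, the only low preimages of $(2-\mathrm i)\vartheta\ne0$ under the two maps are $\vartheta$ and $\rho\vartheta$ respectively, where $\rho=(2-\mathrm i)/(2+\mathrm i)$. Hence
$$\mu(\vartheta)\le\mu(\rho\vartheta)+h.$$
Since $\rho$ is not a root of unity, one of $\vartheta,\rho\vartheta,\dots,\rho^D\vartheta$ has no mass. Thus $\mu(\vartheta)\le Dh$, and the total mass is at most $2D^2h$.

A frequency that is not low has $2-\cos\vartheta_1-\cos\vartheta_2\ge1/5$. So $h\le5(F(1,0)+F(0,1))=10f(1)$. With $q=Q(1,0)$, every integer $t$ therefore satisfies
$$qt^2\le f(t)\le qt^2+40D^2f(1).\tag{5}$$

*The lines follow $f$.* Each embedded line is part of a one-parameter orbit. We claim that line $j$ has profile $k\mapsto f(k2^j)$. It suffices to check $k\le D+1$. For $j=0$ these lengths occur in $\mathcal H$. For $j>0$ they occur in line $j-1$, so the claim follows by induction.

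*The profile grows.* Fix a line and write $f_k=f(k2^j)$. This increases for $0\le k\le m$, because the order is preserved. The Gram matrix of the line's $m$ steps has diagonal $f_1$. By Eq. 1, its entry at distance $k$ from the diagonal is $\frac12(f_{k+1}-f_k)-\frac12(f_k-f_{k-1})$. Telescoping bounds each absolute row sum, and hence each eigenvalue, by $2f_m$. The trace is $mf_1$ and the rank is at most $D$, so $f_m\ge mf_1/(2D)\ge2f_1$.

Iterating gives $f(2^J)\ge m^2f(1)/\epsilon\ge40D^2f(1)/\epsilon$. By Eq. 5, $|f(k2^J)-k^2f(2^J)|\le\epsilon k^2f(2^J)$. □

### 2.3 Encoding an Exact Cover in Rotations

Take an Exact Cover instance with $s$ nonempty sets. By repeating sets, assume that $s$ is large, odd, and at least the size of the universe. Let $D=s^C$ for a constant integer $C\ge1$. Choose $m=2^\ell\in[10^4D,2\cdot10^4D)$, and put
$$R=m/1000,\qquad\eta=m^{-s\ell},\qquad\epsilon=m^{-s\ell^2}.$$

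**The Angles.** Call an angle *rational* if its sine and cosine are. Such angles are dense and easy to compute. Let $w_i=(-1)^{i+1}+m^{-i}$, and let $\tau\in[1,1.0001]$ be a number that we fix in Section 2.4. Choose a rational angle $\theta_i^0$ within $\eta$ of $\tau w_i/R$. For each element $j=1,2,\dots$ of the universe, choose a rational angle $\eta_j\in[1,\frac32]\cdot\eta(4s)^{-j}$.

The angle $\theta_i$ has two *admissible values*: $\theta_i^0$, and $\theta_i^0$ plus the sum of $\eta_j$ over the $i$th set. Write $\sigma_i=\theta_1+\dots+\theta_i$. The admissible values of $\sigma_s$ are $\sum\theta_i^0+\sum\eta_j$ and the dummy value $\sum\theta_i^0-\eta_1$. An exact cover makes all of $\theta_1,\dots,\theta_s,\sigma_s$ admissible.

We use four kinds of planar gadget.

**The Frame.** This is $\Gamma$ from Lemma 2, scaled by $2^{-J}/1000$. We call the multiples of $1/1000$ up to $R$ *ruler lengths*.

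**The Wheels.** For $2\le i\le s$, wheel $i$ consists of a center and the points $Re^{\mathrm i(k\sigma_{i-1}+l\theta_i)}$ about it. The indices $(k,l)$ range over the connected set
$$\mathcal H\cup\{(k,k),(k+1,k):0\le k\le D+1\}.$$
A distance between two rim points is a *chord* $2R\sin(|\langle c,\theta\rangle|/2)$, for a nonzero integer vector $c$ with entries of absolute value at most $D+2$.

**The Switches.** Let $\psi$ be one of $\theta_1,\dots,\theta_s,\sigma_s$, with admissible values $\alpha,\beta$. Put $x_k(\psi)=2R^2(1-\cos k\psi)$, a squared chord close to $k^2$. For each $k=2,3,4$ let
$$\lambda=\frac{x_1(\alpha)-x_1(\beta)}{x_k(\alpha)-x_k(\beta)}=k^{-2}+O(R^{-2}).$$
The switch consists of $A,B$, the point $M=(1-\lambda)A+\lambda B$, and a point $P$, with
$$|MB|=k+\tfrac12,\qquad|PM|^2=x_1(\psi),\qquad|PB|^2=x_k(\psi).$$
By Eq. 2, $|PA|$ is the same for both admissible values. Up to $O(R^{-2})$, the lengths $(|AM|,|PA|,|AB|)$ for $k=2,3,4$ are
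$$(\tfrac56,\tfrac53,\tfrac{10}3),\qquad(\tfrac7{16},\tfrac{21}{16},\tfrac{63}{16}),\qquad(\tfrac3{10},\tfrac65,\tfrac{24}5).$$
They all lie in $[\frac14,5]$, at least $1/20$ from every integer.

**The Chains.** Each of these switch lengths $t$ is linked to the ruler as follows. Let $r$ be the ruler length nearest $\max(t,\frac32)$, and let $d$ be the ruler length nearest $(2t^2+2r^2-\frac94)^{1/2}$. Define $t'$ by
$$t^2=\tfrac12(t'^2+d^2)-r^2.\tag{6}$$
Then $t'\in[1.49,1.51]$, and $t,r,t'$ are the sides of a triangle. Add a gadget $A,M,B,P$ in which $M$ is the midpoint of $AB$, $|MB|=r$, $|PM|=t$ and $|PB|=t'$. By Eq. 2, $|PA|=d$. Repeat with $t'$ in place of $t$, for $\log_2(1/\epsilon)$ steps in all.

The total number of points is $n=O(ms\ell^4)=O(D^{1+1/C}\log^4D)$. It does not depend on $\tau$.

### 2.4 Computing the Order

We now write down a complete order that the gadgets realize whenever an exact cover exists. We must do so without knowing the cover.

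**Distances within Gadgets.** Each such distance is either a chord or a *constant*, whose square is a known rational number. We order these distances by evaluating the chords at $\theta^0$, where their squares are rational too.

For a nonzero integer vector $c$ with entries of absolute value at most $2D+4$, the distance from $\langle c,w\rangle$ to the nearest integer lies in $[m^{-s}/2,\,1/500]$. The vectors that occur in chords also have $|\langle c,w\rangle|\le3D$. At the ideal angles $\tau w/R$, this has three consequences.

1. Every chord is at least $m^{-s}/3$, and chords with $c\ne\pm c'$ differ by at least this much.
2. Every chord below 6 is within $1/100$ of an integer. It is therefore far from every constant that is not a frame length.
3. The logarithm of each chord has derivative at least $1/2$ in $\tau$. So among $n^4+1$ equally spaced values of $\tau$, each pair of a chord and a frame length brings their ratio within $10^{-6}n^{-4}$ of 1 for at most one value.

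Fix a value of $\tau$ that no such pair excludes. All the gaps just described are then at least $m^{-O(s)}$. Passing to any admissible angles moves a chord by at most $m^{O(1)}\eta$, which is far smaller. So the order we computed, including its ties, is correct for every exact cover.

**Distances between Gadgets.** Number the gadgets $0,1,\dots$, with the frame first. Rotate gadget $g$ by a unit complex number $\omega_g$, and translate it to $(2^g\Lambda,0)$. As $\Lambda\to\infty$, points $p$ and $q$ of gadgets $g<h$ have distance
$$(2^h-2^g)\Lambda+\operatorname{Re}(\omega_hq)-\operatorname{Re}(\omega_gp)+o(1).$$
These distances exceed all the earlier ones, and the numbers $2^h-2^g$ are distinct. It remains to determine the signs of
$$\operatorname{Re}\big(\omega_h(q-q')\big)-\operatorname{Re}\big(\omega_g(p-p')\big),\qquad(p,q)\ne(p',q').\tag{7}$$

The frame is known exactly. Choose a rational $\omega_0$ that gives its points distinct abscissas. In every other gadget the points are $m^{-O(s)}$-separated, and evaluating at $\theta^0$ estimates them to within $m^{O(1)}\eta$.

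Choose $\omega_1,\omega_2,\dots$ in turn from $2n^4+1$ rational rotations with spacing $\Omega(n^{-4})$. Three points of a circle of radius $r$, with angular separation $a$, do not fit in a strip narrower than $\Omega(ra^2)$. So for a suitable margin $m^{-O(s)}$, each choice of $p,p',q,q'$ with $q\ne q'$ puts the estimate of Eq. 7 inside the margin for at most two candidates. Take a candidate that avoids all these events.

This determines the true sign whenever $q\ne q'$. The case $q=q'$ was settled when $\omega_g$ was chosen. We have thus computed a distance order in polynomial time, and it embeds in the plane if an exact cover exists.

### 2.5 Recovering a Cover from an Embedding

*Proof of Theorem 1.* Suppose the order embeds in $\mathbb R^D$, and scale the embedding as in Lemma 2. Ties are preserved, so each constant or chord $t$ has one embedded length $\hat t$.

*The constants are accurate.* In a chain gadget, $r,2r,d$ are ruler lengths, so Eq. 6 holds for $\hat t,\hat t'$ with error $O(\sqrt\epsilon)$. Thus the error in $\hat t^2$ is at most half the error in $\hat t'^2$, plus $O(\sqrt\epsilon)$. The last length of the chain precedes the ruler length 2, so its error is $O(1)$. Hence the squared constants of each switch are correct to within $O(\sqrt\epsilon)$.

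*The angles have spectra.* In wheel $i$, the isometries $U,W$ can be chosen to fix the embedded center $o$. Lemma 1 gives an orbit $X$. Diagonalizing gives a symmetric probability measure $\nu_i$ on the torus with
$$\langle X(p)-o,X(0)-o\rangle=\hat R^2\int\cos\langle\vartheta,p\rangle\,d\nu_i.$$
Call the laws of $\vartheta_1$, $\vartheta_2$ and $\vartheta_1+\vartheta_2$ the *spectra* of $\sigma_{i-1}$, $\theta_i$ and $\sigma_i$. The diagonal of wheel $i$ and the first axis of wheel $i+1$ have the same distances on their first $D+2$ points. So they have the same profile, and the two wheels give $\sigma_i$ the same spectrum.

*The spectra are nearly admissible.* Let $\psi$ have admissible values $\alpha,\beta$ and spectrum $\kappa$, and put $c_k=\int\cos k\vartheta\,d\kappa$. The embedded value of $x_k(\psi)$ is $2\hat R^2(1-c_k)$. Applying Eq. 2 to the three switches gives
$$c_1-\lambda c_k=\cos\alpha-\lambda\cos k\alpha+O(\epsilon^{1/4}),\qquad k=2,3,4,$$
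where $\lambda$ belongs to switch $k$. Without the error terms, these equations define the line through $(\cos k\alpha)_{k\le4}$ and $(\cos k\beta)_{k\le4}$. The integral
$$\int(\cos\vartheta-\cos\alpha)^2(\cos\vartheta-\cos\beta)^2\,d\kappa$$
is an affine function of $(c_1,\dots,c_4)$, with bounded coefficients, that vanishes on this line. So it is $O(\epsilon^{1/4})$. On the circle, $|\cos\vartheta-\cos\alpha|\ge\frac{2}{\pi^2}\operatorname{dist}(\vartheta,\{\pm\alpha\})^2$. Hence
$$\int\operatorname{dist}(\vartheta,\{\pm\alpha,\pm\beta\})\,d\kappa=O(\epsilon^{1/32}).\tag{8}$$

*A cover exists.* Let $\Sigma_i$ be the set of sums $\pm\theta_1\pm\dots\pm\theta_i$ of admissible values. Apply the triangle inequality under $\nu_2,\dots,\nu_s$ in turn. It shows that the spectrum of $\sigma_s$ has mean distance $O(s\epsilon^{1/32})$ from $\Sigma_s$. By Eq. 8 and symmetry, some member of $\Sigma_s$ is within $O(s\epsilon^{1/32})$ of an admissible value of $\sigma_s$.

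If that member has a minus sign, the difference is $\tau\langle c,w\rangle/R+O(s\eta)$ for a nonzero $c\in\{0,2\}^s$. Its absolute value then lies between $m^{-O(s)}$ and 1, which is impossible. So all signs are positive, and the member corresponds to a subfamily covering each element $j$ some number $n_j\le s$ of times.

The difference is now $\sum(n_j-1)\eta_j$ or $\eta_1+\sum n_j\eta_j$. Unless every $n_j=1$, its absolute value is at least $\eta(4s)^{-s}/2$, which is much larger than $s\epsilon^{1/32}$. So the subfamily is an exact cover.

Finally, $D\ge n^{1-\gamma}$ once $C$ and $s$ are large enough. □

## 3 Triples without Ties

**General Approach.** Section 2 needs exact equalities between disjoint pairs. Strict triples give only approximate equalities at a common endpoint, so we use a different construction. We force one of many collinear triples of points to stay nearly straight, and use distances to its three points to do linear arithmetic. This arithmetic expresses quadratic equations whose low-dimensional solutions solve Subset Sum. Finally, we split the values into shares, so that no comparison depends on the solution.

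### 3.1 Removing Ties

A *layout* assigns planar positions, not necessarily distinct, to finitely many labels. A *requirement* is a triple $(z;q,p)$ of distinct labels. The layout *obeys* it if $|zq|\le|zp|$ and $|zp|>0$. To *tie $p$ and $q$ at $z$* is to list both $(z;q,p)$ and $(z;p,q)$. A map $\phi$ into $\mathbb R^D$ is *$\delta$-faithful* if every listed requirement satisfies $\|\phi z-\phi q\|\le(1+\delta)\|\phi z-\phi p\|$.

Put $g=4(D+2)^2$.

**Lemma 3.** *Let $0\le\delta\le1/(8D+16)$. Suppose $x_0,x_1,\ldots\in\mathbb R^D$ satisfy $\|x_j-x_k\|\le(1+\delta)\|x_j-x_i\|$ whenever $i<\min(j,k)$. Then the diameters $\Delta_i$ of $\{x_k:k\ge i\}$ satisfy $\Delta_{i+g}\le\Delta_i/2$.*

*Proof.* Two uses of the hypothesis show that the distances $d_{jk}$ among $x_i,\dots,x_{i+D+1}$ are at least $\mu=\Delta_{i+D+2}/(1+\delta)^2$. Take an affine dependence $(c_j)$ of these points. By Eq. 1,
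$$\Delta_i^2\sum c_j^2=-\sum_{j\ne k}c_jc_k(\Delta_i^2-d_{jk}^2)\le(D+2)(\Delta_i^2-\mu^2)\sum c_j^2.$$
So $\Delta_{i+D+2}\le e^{-1/(4D+8)}\Delta_i$. Iterate $4D+8$ times. □

Let $L=4+g\lceil\log_2(2/\delta)\rceil$. Replace each label $p$ by objects $p_0,\dots,p_L$ at positions $p+\rho_{p,k}\mathrm i^k$. List the positive numbers $\rho_{p,k}$ by $k$ first and by $p$ second, and take each sufficiently small in terms of those before it.

A difference of two squared distances is a nonzero polynomial in these numbers. Its sign is that of its lexicographically leading coefficient. We obtain a *refined order* without ties. Each of its comparisons is decided by the signs of a fixed list of polynomials in the coordinates of at most four labels.

If the layout obeys its requirements, the refined order contains the following triples.

- (a) $p_j$ is closer to $p_k$ than to $p_i$ whenever $i<\min(j,k)$.
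- (b) For each requirement $(z;q,p)$, $p_L$ is closer to every $p_k$ than to $z_L$.
- (c) For each requirement $(z;q,p)$, $z_L$ is closer to $q_L$ than to some $p_k$ with $L-4\le k<L$.

For (c), choose $k$ with $\langle\mathrm i^k,p-z\rangle>0$.

**Lemma 4.** *If objects in $\mathbb R^D$ satisfy (a)–(c), then sending each label $p$ to the position of $p_L$ is $\delta$-faithful.*

*Proof.* By (b), the objects of $p$ have diameter at most $2\|p_L-z_L\|$. By (a) and Lemma 3, the last five have diameter at most $\delta\|p_L-z_L\|$. Now apply (c). □

### 3.2 Finding a Straight Bar

A *bar* is three labels $A,M,B$ on the horizontal axis, with $M$ the midpoint.

Let $p,q$ be points of the axis, and let $2kt\ge|pq|$ with $t>0$. A *zigzag* is a path from $p$ to $q$ with $2k$ edges of length $t$. Its abscissas are equally spaced, and its vertices alternate between the axis and the height $(t^2-|pq|^2/4k^2)^{1/2}$. Ties along it carry a length $t$ from $p$ to $q$, up to a factor $(1+\delta)^{2k+1}$.

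**Lemma 5.** *In time polynomial in $D$ and $\log(1/\epsilon)$, one can construct $0<\delta\le\epsilon$ and a layout obeying a list of requirements, with this property. Every injective $\delta$-faithful map into $\mathbb R^D$ has a bar with*
$$\|\phi A+\phi B-2\phi M\|\le\epsilon\|\phi B-\phi M\|.\tag{9}$$

*Proof.* Take the least $r$ with $2^r>30D/\epsilon^2$, and put $h=3+Dgr$. Let
$$T=\{0\}\cup\{\pm2^{-k}:2\le k\le h\}\cup\{2^{-k}+2^{-l}:3\le k<l\le h\},$$
and let $K=2D|T|^4+1$. Start with the copies $j+T$, $1\le j\le K$, on the axis. For every two pairs of these points with the same length, at least $1/2$, join an endpoint of one to an endpoint of the other by a zigzag with $2K$ edges of that length. Merge coincident points, and list every requirement that this layout obeys.

Scale $\phi$ so that the pair $\{3/4,5/4\}$ has length 1. The axis points span $2K-1$ consecutive steps of length $1/2$. So for small $\delta$ their image has diameter $O(K)$, and joined pairs have embedded squared lengths that agree to within $\xi=O(K^3\delta)$.

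*One copy is nearly translation invariant.* Suppose $t-t'=u-u'$ in $T$. Put $f_j=\phi(j+t)-\phi(j+t')$ and $f_j'=\phi(j+u)-\phi(j+u')$. By Eq. 1, the Gram matrices of these two families differ by at most $2\xi$ off the diagonal. Their difference has rank at most $2D$, so at most $2D$ of its diagonal entries exceed $\zeta=4D\xi$ in absolute value.

Some $j$ is therefore exceptional for no choice of $t,t',u,u'$. Write $x(t)=\phi(j+t)$, $G(t,t')=\|x(t)-x(t')\|^2$ and $F(t)=G(t,0)$. Values of $G$ with equal $|t-t'|$ differ by at most $\zeta$. Choose $\delta$ so that $\zeta\le4^{-h}$.

*The scales separate.* For dyadic $t$ we have $F(2t)\le G(t,-t)+\zeta\le4F(t)+3\zeta$. Also $G(\frac14,-\frac14)\ge\frac12$. By induction, $F(2^{-k})+\zeta\ge2\cdot4^{-k}$, so $F(2^{-k})\ge\zeta$.

Lemma 3 applies to $x(2^{-3}),\dots,x(2^{-h}),x(0)$, and the tail starting at $x(t)$ has diameter at most $3\sqrt{F(t)}$. So any two of the scales $2^{-3-igr}$, $0\le i\le D$, say $t<t'$, satisfy $F(t)\le9\cdot4^{-r}F(t')$.

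*Bends at different scales are nearly orthogonal.* Put $v_t=x(t)+x(-t)-2x(0)$ and $w=x(t+t')-x(t')-x(t)+x(0)$. If $G$ depended only on length, Eq. 1 would give both $\langle v_t,v_{t'}\rangle$ and $\|w\|^2$ the value
$$2F(t)+2F(t')-G(t+t',0)-G(t,t').$$
Matching terms shows that they actually differ by at most $4\zeta$. Moreover $\|w\|^2\le4F(t)+2\zeta$, so $|\langle v_t,v_{t'}\rangle|\le10F(t)$.

If $\|v_t\|>\epsilon\sqrt{F(t)}$ at all $D+1$ scales, their pairwise cosines would have absolute value at most $30\cdot2^{-r}/\epsilon^2<1/D$. This is impossible in $\mathbb R^D$. □

### 3.3 Equations with a Large Rank Gap

We evaluate a quadratic form on vectors by reading each product as an inner product.

**Lemma 6.** *From a Subset Sum instance and $D$, one can compute in polynomial time numbers $H,\epsilon_0>0$ and integer quadratic forms $R_0,R_1,\dots$ in variables $v_1,\dots,v_k$. Consider the system $R_0=1$, $R_E=0$ for $E\ge1$.*

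1. *If the instance is solvable, the system has a real solution with all $|v_i|\le H$.*
2. *Otherwise, no vectors in $\mathbb R^D$ satisfy it to within $\epsilon_0$.*

*Proof.* Let $a_1,\dots,a_s$ be the positive integers and $a^*$ the target. Put $H=(2\max(a^*,\sum a_i))^{2D}$. The letter $f$ denotes a polynomial in $z$ of degree at most $2D$, and $|f|_1$ is the sum of the absolute values of its coefficients.

The variables are a vector $e$ and the values of linear maps $W_1,\dots,W_s$ on $1,z,\dots,z^{2D}$. Define
$$V_0f=f(0)e,\qquad U_i=V_{i-1}-W_i,\qquad V_if=U_if+W_i[f(z+a_i)].$$
The equations, for exponents up to $2D$, are
$$\|e\|^2=1,\qquad\langle U_iz^p,W_iz^q\rangle=0,\qquad\langle V_sz^p,e\rangle=(a^*)^p\|e\|^2,$$
$$\langle V_iz^p,V_iz^q\rangle=\langle V_iz^{p'},V_iz^{q'}\rangle\quad\text{when }p+q=p'+q'.$$
For part 1, take $e=1$, and let $V_i$ be evaluation at the $i$th partial sum of a solution. Let $W_i=V_{i-1}$ if $a_i$ is used, and $W_i=0$ otherwise.

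For part 2, suppose the equations hold to within $\epsilon_0$. Let $\theta_i=(36D^2H^3)^i\sqrt{\epsilon_0}$, with $\epsilon_0$ chosen so that $\theta_s=1/(10H)$. We find sets $S_i$ of at most $D$ subset sums of $a_1,\dots,a_i$ such that
$$\|V_if\|\le\theta_i|f|_1\quad\text{whenever }f\text{ vanishes on }S_i.$$
Start with $S_0=\{0\}$. For the step, write $\theta=\theta_{i-1}$ and $S=S_{i-1}\cup(S_{i-1}+a_i)$.

If $f$ vanishes on $S_{i-1}$, near-orthogonality gives $\|U_if\|,\|W_if\|\le2\theta|f|_1$. Shifting the argument multiplies $|f|_1$ by at most $H$. So
$$\|V_if\|\le4H\theta|f|_1\quad\text{whenever }f\text{ vanishes on }S.\tag{10}$$

It remains to prune $S$. Let $Q=\prod_{t\in S}(z-t)$, $Q_t=Q/(z-t)$ and $w_t=V_iQ_t$. These polynomials have norm at most $H$, and
$$(t-t')Q_tQ_{t'}=Q\,(Q_t-Q_{t'}).$$
By the last family of equations, $\langle V_if,V_if'\rangle$ is a linear function of the product $ff'$, up to an error $\epsilon_0|f|_1|f'|_1$. With Eq. 10 and $|t-t'|\ge1$, this gives
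$$|\langle w_t,w_{t'}\rangle|\le4H^2\theta(\|w_t\|+\|w_{t'}\|)+3H^2\theta^2.$$
Let $S_i=\{t\in S:\|w_t\|\ge12DH^2\theta\}$. The corresponding vectors have pairwise cosines below $1/D$ in absolute value, so $|S_i|\le D$.

If $f$ vanishes on $S_i$, then $f-\sum_{t\in S\setminus S_i}f(t)Q_t/Q_t(t)$ vanishes on $S$. Since $|f(t)|\le H|f|_1$ and $|Q_t(t)|\ge1$, its norm is at most $3DH^2|f|_1$. Thus
$$\|V_if\|\le(12DH^3+24D^2H^3)\theta|f|_1\le\theta_i|f|_1.$$

Finally, take $f=\prod_{t\in S_s}(z-t)$. If the instance is unsolvable, then $|f(a^*)|\ge1$. So $\|e\|^2\le\|e\|/10+\epsilon_0H$, which contradicts $\|e\|^2\ge1-\epsilon_0$. □

### 3.4 Arithmetic along a Bar

At every bar of Lemma 5 we attach a scaled copy of the same construction. We describe it for $A=(-1,0)$, $M=(0,0)$, $B=(1,0)$. Let $\eta$ be a small power of two, which we fix in Section 3.5.

**Main Points.** Each variable gets ten points $y_{i,1},\dots,y_{i,10}$ on the axis, with
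$$\sum_l(-1)^ly_{i,l}=\eta v_i.\tag{11}$$
Take $(c_l)=(1,4,2,5,3,6,11,7,13,8)$, whose alternating sum is zero, and put $w=10^{-5}/k$. For $l\le9$, the point $y_{i,l}$ may be chosen freely within $w$ of $-1+(20i+c_l)/(400k)$. Eq. 11 determines the tenth. For $\eta H\le w$, the main points lie within $1/10$ of $A$ and at least $1/(500k)$ apart.

For each pair $e$ of main points, let $x_e$ be its squared length. By Eq. 1, the system of Lemma 6 becomes a set of linear equations $L_E(x)=b_E$. Scale them so that the coefficients of each $L_E$ are dyadic, with absolute sum at most 1. Then $b_0$ is a small power of two, and the other $b_E$ are zero.

**Wires and Gates.** A *wire* holds a number, and a *gate* asserts $x+y=z$ for three wires. Gates can add, subtract and halve. There are constant wires 0 and 2, and halving produces $b_0$.

Split $x=u_1+\dots+u_5$ into five shares, where the entries of $u_1,\dots,u_4$ may be chosen freely in $[0,w]$. *Layer $j$* consists of the wires of a circuit that computes every $L_E(u_j)$ from $u_j$, following the binary digits of the coefficients. Further wires, belonging to no layer, hold the running sums
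$$q_{e,j}=q_{e,j-1}+u_{j,e},\qquad o_{E,j}=o_{E,j-1}+L_E(u_j).$$
Both start at the wire 0. We call $q_{e,5}$ the wire $x_e$, and identify $o_{E,5}$ with the constant wire $b_E$. All values lie in $[-1/20,2]$.

**Geometry.** Let $P(x,y)$ be the point above the axis with $|PA|^2=2+x$ and $|PB|^2=2+y$. By Eq. 2, $|PM|^2=1+(x+y)/2$. Add these labels and requirements.

- For each wire $x$, add $P(x,x)$, and tie $A$ and $B$ at it.
- For each gate, add $P(x,y)$ and $P(z,0)$, and tie them at $M$.
- Tie each such $P(x,y)$ to $P(x,x)$ at $A$ and to $P(y,y)$ at $B$. Require that none of these points is farther from $A$ than $B$ is.
- Tie $P(0,0)$ to $B$ at $M$, and $P(2,2)$ to $B$ at $A$.
- For each pair $e$, add $Q_e=P(x_e-2,2)$. Carry the length of $e$ to the pair $AQ_e$ by a zigzag with $50k$ edges. Tie $Q_e$ to $A$ at $B$, and to $P(x_e,0)$ at $M$.

The list of requirements depends neither on the free choices nor on the solution. Any real solution from Lemma 6 gives a layout that obeys it.

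**Lemma 7.** *For a suitable $\epsilon$ in Lemma 5, with $\log(1/\epsilon)$ polynomial in $D$, $\log(1/\eta)$ and the input size, an injective $\delta$-faithful map into $\mathbb R^D$ exists only if the Subset Sum instance is solvable.*

*Proof.* Take a bar satisfying Eq. 9, and scale so that $\|\phi B-\phi M\|=1$. Give each wire at this bar the value $\hat x=\|\phi P(x,x)-\phi A\|^2-2$. Eq. 2 holds with error $O(\epsilon)$ at all the points $P(x,y)$ and $Q_e$.

The ties now show that the two constants and all the gates are correct to within $O(\epsilon)$. They also show that $\hat x_e$ is within $O(k\epsilon)$ of the embedded squared length of $e$. If there are $G$ gates, these squared lengths satisfy $L_E(x)=b_E$ to within $2^{O(G)}k\epsilon$. For small enough $\epsilon$, the vectors $\eta^{-1}\sum_l(-1)^l\phi(y_{i,l})$ therefore satisfy the system of Lemma 6 to within $\epsilon_0$. □

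### 3.5 Computing the Order without the Solution

Collect the free choices, namely $y_{i,1},\dots,y_{i,9}$ and $u_1,\dots,u_4$, into a vector $r$ of *masks*. All bars use the same masks. Their number $\nu$ does not depend on $\eta$.

Fix four labels. Each involves at most one layer, so some layer $j^*$ is unused. For $j<j^*$, express the running sums from the beginning. For $j\ge j^*$, express them from the end:
$$q_{e,j}=x_e-\sum_{i>j}u_{i,e},\qquad o_{E,j}=b_E-\sum_{i>j}L_E(u_i).$$
These formulas hold for every solution. They make the four positions functions of a *view*, consisting of at most eight main points and the shares $u_j$ with $j\ne j^*$.

The *dummy view at $r$* is obtained by putting $v=0$ in Eq. 11 and then defining $u_5=x-u_1-\dots-u_4$. It can be computed without a solution.

**Lemma 8.** *For every real solution with all $|v_i|\le H$, the true view at $r$ equals the dummy view at some $r'$ with $\|r'-r\|_\infty\le2\eta H$.*

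*Proof.* If $y_{i,10}$ is in the view, then some $y_{i,l}$ with $l\le9$ is not. Move that mask by $\pm\eta v_i$, so that the dummy value of $y_{i,10}$ becomes the true one. The resulting dummy points $y'$ agree with the true points $y$ on the view. If $j^*\ne5$, also add $x(y')-x(y)$ to $u_{j^*}$. This restores $u_5$. □

It now suffices to choose masks for which so small a move changes no sign.

**Lemma 9.** *Given $N$ nonzero rational polynomials of bounded degree in $\nu$ variables, and a rational cube of side $w$, one can find in polynomial time a point of the cube at $\ell_\infty$-distance at least $w(2\nu N)^{-O(\nu)}$ from all their real zeros.*

*Proof.* Rescale to the unit cube. Let $c$ bound the degrees, and measure a polynomial by its largest coefficient. Fix the variables one at a time, from a grid of $cN+1$ equally spaced values.

For each polynomial, consider the univariate coefficient polynomial in the current variable that contains its largest coefficient. Lagrange interpolation shows that at most $c$ grid values reduce the size by more than a factor $O(N^c)$. So some value is acceptable for all $N$ polynomials. After $\nu$ steps, each absolute value is at least $(2N)^{-O(\nu)}$ times the original size. Near the cube, the gradient is at most $(2\nu)^{O(1)}$ times that size. □

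*Proof of Theorem 2.* Let $D$ be the length of the Subset Sum instance. In a dummy view, every position has the form $(\xi,\sqrt\psi)$, where $\xi,\psi$ are rational polynomials of degree at most 4 in $r$. By Tarski's quantifier elimination theorem [Basu et al., 2006], each comparison of the refined order is a Boolean function of the signs of a fixed list of integer polynomials in the four pairs $(\xi,\psi)$.

Substitute the dummy views for all choices of four labels, and discard the polynomials that vanish identically. Apply Lemma 9 to the rest to choose $r$.

The number of labels is polynomial in $D$ and $\log(1/\eta)$. So the distance in Lemma 9 is at least $2^{-O(\nu(\log D+\log\log(1/\eta)))}$. Since $\nu$ and $\log H$ are polynomial in $D$, we can make this distance exceed $2\eta H$ while keeping $\log(1/\eta)$ polynomial in $D$.

Compute every comparison from its dummy view at $r$. If the answers form a distance order without ties that contains the triples (a)–(c), output it. Otherwise output a fixed order on seven objects, one of which is the strict nearest neighbor of the other six. Its triples cannot hold in the plane, since they need six angles above $60^\circ$ around one point.

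If the instance is solvable, Lemmas 8 and 9 show that every answer agrees with the refined order of the true layout. The check passes, and the output embeds in $\mathbb R^2$.

If the instance is unsolvable and the check passes, Lemmas 4 and 7 give $d^*>D$. (A map satisfying a complete set of strict triples is injective.) Since $n\le D^{O(1)}$, both possible outputs have $d^*>\max(2,n^{\gamma_0})$ for a small enough constant $\gamma_0$. □

## 4 Conclusion

Complete numerical distances reveal their dimension through linear algebra. Complete ordinal data can hide it almost entirely: unless P = NP, an efficient method cannot tell two dimensions from $n^{1-\gamma}$. Guarantees for ordinal dimensionality estimation or exact embedding must therefore rest on further assumptions, such as random sampling.

Our exponent is optimal only for distance orders with ties. For strict triples the constant $\gamma_0$ is small, and we have not tried to optimize it. Whether it can approach 1 remains open.
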